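# Spectral Re-ranking of Dependency Trees: The Singular Value Sets the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-conditioned HMM can be learned from polynomially many samples and then used for inference on sequences of any length. We determine what becomes of this guarantee on trees. In the latent variable dependency model of Dhillon et al. (2012), consider the log-likelihood ratio of two parses of an $m$-word sentence that differ in a bounded number of arcs. We show that the minimax error for estimating this ratio from $N$ training triples is
$$N^{-1/2}\min(m,N)^{1/2-\Theta(\sigma)},$$
up to factors polynomial in the conditioning parameters, where $\sigma$ is the smallest $\ell_1$ singular value of the emission matrix. A guarantee independent of sentence length therefore exists, but its rate is $N^{-\Theta(\sigma)}$. Every method needs exponentially many samples in $1/\sigma$ to reach a small constant error. Our upper bound comes from a spectral algorithm that re-estimates the parameters on the sentence being scored. Plugging in a consistent estimate from the training data alone provably fails. The main tool is a stability inequality for belief propagation that holds on every tree, with no condition relating mixing to branching.

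## 1 Introduction

A latent variable model is usually estimated on one data set and then applied to inputs of any size. This is safe only if small errors in the parameters do not pile up during inference. For HMMs they do not. Hsu et al. (2008) proved, under positivity and singular value conditions, that their spectral estimates give accurate conditional probabilities with a polynomial sample size that does not depend on the length of the sequence. Foster et al. (2012) gave a variant whose statistics do not grow with the vocabulary.

Dhillon et al. (2012) carried that variant over to dependency trees. They attach a hidden state to each word, estimate the model once from triples of words, and use the resulting probabilities to re-rank parses of any shape. Their sample bound is polynomial in the inverse singular value and quadratic in the sentence length.[^1] The bound of Cohen et al. (2012) for latent variable PCFGs also grows with the tree. Re-ranking, however, needs only the *ratio* of the probabilities of two similar parses, which is a posterior expectation of a few hidden states. One would hope for the same guarantee as on a chain.

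We show that the length can indeed be removed, but that the polynomial dependence on the singular value is then lost.

- One algorithm has error at most $AN^{-c\sigma}$ on sentences of every length, with $A$ polynomial in the conditioning parameters (Theorem 3.1).
- No algorithm has error below $cN^{-C\sigma}$, even with two states, two words, and training data whose hidden states are revealed (Theorem 4.1).
- For every consistent parameter estimator, including maximum likelihood, training once and plugging in leaves a constant error on some tree, however large $N$ is (Theorem 4.2).

The closest earlier work concerns chains. Boyen and Koller (1998) showed that mixing contracts filtering errors. Even-Dar et al. (2007) used an $\ell_1$ singular value, which they call the value of observation, to control the effect of model error. Golowich et al. (2023) derived exponential forgetting from that quantity alone. These arguments follow a single belief through time. On a tree the errors of several children add up, and can outgrow the contraction along an edge.

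Existing analyses on trees restrict the regime. The message error bounds of Ihler et al. (2005) are uniform in the size of the tree when contraction beats branching. The likelihood theory of Weibel (2024) assumes a condition of the same kind. Mossel et al. (2011) estimate hidden states from inexact parameters in the Kesten–Stigum reconstruction regime, with the aim of recovering the topology. Hopkins and Li (2024) treat corrupted leaves when the parameters are known and the signal is strong. To our knowledge, the minimax rate for inference given all observations of a tree has not been determined before.

Section 2 states the stability inequality. Section 3 gives the algorithm and its sample complexity, and Section 4 gives the lower bounds. All proofs are in the appendix.

[^1]: Their statement concerns the probability of each individual sentence. Its proof sketch passes from entrywise relative errors to the relative error of a sum whose terms may have both signs. We do not rely on it.

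## 2 Belief propagation with inexact parameters

### 2.1 Notation

Each node $w$ of a finite rooted tree has a hidden state $h_w\in\{1,\dots,k\}$ and a word $x_w$ from a finite vocabulary. The parameters are:

- the law $\pi$ of the state of the root;
- for each other node $w$, the probability $T_w(b|a)$ that $h_w=b$ when the parent has state $a$;
- for each node $w$, the probability $O_w(x|a)$ that $x_w=x$ when $h_w=a$.

We view $T_w$ and $O_w$ as matrices whose columns sum to one, and write $X$ for the collection of all words. An emission matrix $O$ is **$\sigma$-observable** if $\|O\xi\|_1\ge\sigma\|\xi\|_1$ for all $\xi\in\mathbb R^k$. Necessarily $\sigma\le1$.

Let $p$ be the true model and $p'$ a second model on the same tree. We say that $p'$ has **relative error $\delta_w$ at $w$** if $|T'_w-T_w|\le\delta_wT_w$ and $|O'_w-O_w|\le\delta_wO_w$ entrywise. At the root, $\pi$ takes the place of $T_w$.

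### 2.2 A stability inequality

**Theorem 2.1.** *Suppose that all entries of $\pi$ and of the $T_w$ are at least $\tau$, and that every $O_w$ is $\sigma$-observable. There are $c,C>0$, depending only on $\tau$, such that if $\delta_w\le c\sigma$ for all $w$, then every set $S$ of nodes satisfies*
$$\mathbb E_{X\sim p}\,\mathrm{KL}\big(p(h_S|X)\,\|\,p'(h_S|X)\big)\le C\sum_{u\in S}\sum_w(1-c\sigma)^{\mathrm{dist}(u,w)}\,\delta_w^2. \tag{1}$$

Two elementary bounds help to place this result. Contraction of messages gives a decay with distance, but it adds the errors $\delta_w$ before squaring. The chain rule for KL divergence gives $C\sum_w\delta_w^2$, with no decay. For errors of order $m^{-1/2}$ on an $m$-node tree, neither bound tends to zero in general. Inequality (1) has both the squares and the decay.

## 3 Spectral algorithm for re-ranking

### 3.1 The model and the task

In the model of Dhillon et al. (2012), all words share an $n\times k$ emission matrix $O$. A word uses the transition matrix $T_L$ or $T_R$ according to whether it lies to the left or right of its head. This defines $p(X|\mathcal T)$ for each dependency tree $\mathcal T$.

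The learner is given an $n\times r$ dictionary $U$ of full column rank with $|U_{ij}|\le1$. Put $G=U^\top O$. We assume the following.

- **(A1)** All entries of $\pi,T_L,T_R$ are at least $\tau$.
- **(A2)** $O$ is $\sigma$-observable.
- **(A3)** The range of $U$ contains that of $O$, and the $k$-th singular values of $G,T_L,T_R$ are at least $\Lambda\in(0,1]$. Moreover, $|(U(U^\top U)^{-1}g)_x|\le\|g\|_2\,O(x|a)/\Lambda$ for all $g,x,a$.

Condition (A2) always holds with $\sigma=\sigma_k(G)/\sqrt{rk}$. The last part of (A3) covers two cases of interest. Without a dictionary, take $U=I$; the condition then says that the entries of $O$ are at least $\Lambda$. With a $k$-dimensional dictionary, $U(U^\top U)^{-1}=OG^{-1}$. If also $O(x|a)\ge\tau O(x|b)$ for all $x,a,b$, the condition holds for $\Lambda\le\tau\sigma_k(G)/\sqrt k$, whatever the size of the vocabulary.

The training data are $N$ independent triples, each consisting of a root word, a left dependent and a right dependent. At test time the learner receives an independent sentence $X$ of $m$ words and two candidate trees $\mathcal T_1,\mathcal T_2$, fixed before $X$ is drawn. In both trees each word has at most $B$ dependents, and the trees differ in the heads of at most $s$ words. The sentence is generated from one of them, and the learner is not told which. The goal is to estimate the **re-ranking score**
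$$L=\log\frac{p(X|\mathcal T_2)}{p(X|\mathcal T_1)}.$$
Additive error in $L$ corresponds to relative error in the likelihood ratio.

From now on $c,C$ denote positive constants depending only on $\tau,B,s$. The letter $A$ denotes such a constant times a fixed power of $r/(\sigma\Lambda)$. Their values may change between occurrences.

### 3.2 Parameters

Let $y_j\in\mathbb R^r$ be the row of $U$ for word $x_j$. We use two kinds of three-word fragments $(y_1,y_2,y_3)$. For both,
$$\Omega=\mathbb E[y_1y_3^\top]=VW^\top,\qquad K(\xi)=\mathbb E[y_1y_3^\top(y_2^\top\xi)]=V\operatorname{diag}(G^\top\xi)W^\top. \tag{2}$$

- For a training triple (left dependent, head, right dependent), $V=GT_L\operatorname{diag}(\pi)$ and $W=GT_R$.
- For a path (grandparent, head, dependent) with arc directions $d,d'$ and grandparent state distributed as $\mu$, we have $V=G\operatorname{diag}(\mu)T_d^\top$ and $W=GT_{d'}$.

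We recover $G$ by the simultaneous diagonalization method of Anandkumar et al. (2012). Let $J_1,J_2$ hold the top $k$ left and right singular vectors of the empirical $\Omega$. With $R=J_1^\top V$,
$$D(\xi):=J_1^\top K(\xi)J_2\,(J_1^\top\Omega J_2)^{-1}=R\operatorname{diag}(G^\top\xi)R^{-1}. \tag{3}$$
Thus $G_{ia}=\operatorname{tr}(\Pi_aD(e_i))$, where $\Pi_1,\dots,\Pi_k$ are the spectral projectors of any $D(\xi)$ with distinct eigenvalues. Given $\ell$ fragments, we try $\lceil\log_2\ell\rceil+1$ random unit vectors $\xi$ and keep the one whose empirical eigenvalues are best separated.

For an arc of direction $d$ whose head state has law $\mu$,
$$\Sigma_d=\mathbb E[y_{\rm dep}y_{\rm head}^\top]=GT_d\operatorname{diag}(\mu)G^\top. \tag{4}$$
So $T_d$ is obtained by normalizing the columns of $G^+\Sigma_d(G^+)^\top$. Finally, $\pi=G^+\mathbb E[y_{\rm root}]$.

We call $G,T_L,T_R,\pi$ the four **blocks**. A spectral estimate of a block substitutes empirical averages in these formulas and then projects orthogonally onto the affine space where the columns sum to one. For $G$, this constraint is imposed on $O=U(U^\top U)^{-1}G$. If a step is undefined, the estimate is an arbitrary point of that space.

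### 3.3 Scoring algorithm

Let $m_L,m_R$ count the left and right arcs common to both trees, and put $m_G=m$ and $m_\pi=1$. Let $\gamma=c\sigma\le1/2$ be the exponent of Lemma 7.1 below.

**Algorithm 1** (Re-ranking with re-estimation)

1. Compute spectral estimates of all four blocks from the training triples.
2. If $m>N$, re-estimate $G$ from the test sentence. Use the paths common to both trees that have the most frequent direction pattern. Match each new column to the nearest column of the training estimate.
3. For each $d\in\{L,R\}$ with $m_d>N$, re-estimate $T_d$ from the common arcs of direction $d$.
4. Replace each re-estimated block $b$ by an independent uniform point of the Euclidean ball of radius $N^{\gamma/4}m_b^{-1/2}$ around it, inside its affine space.
5. Compute the score by belief propagation on both trees and clip it to $[-s\log\frac1\tau,\,s\log\frac1\tau]$. Return this value $\widehat L$, or $0$ if it is undefined.

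For fixed dimensions this takes $O(N+m)$ operations. Step 4 makes the parameters nearly independent of the sentence on which they were estimated. Using noise for this purpose is an idea from adaptive data analysis (Dwork et al., 2015).

### 3.4 Sample complexity

**Theorem 3.1.** *Under (A1)–(A3), for all $N$, all $m$ and every pair of candidate trees as above, Algorithm 1 satisfies*
$$\mathbb E|\widehat L-L|\le A\,N^{-1/2}\min(m,N)^{1/2-c\sigma}.$$
*In particular, $N\ge(A/\epsilon)^{C/\sigma}$ triples give expected error at most $\epsilon$ on sentences of every length.*

The proof is in Sections 7.2–7.4.

## 4 Lower bounds

Both lower bounds use one family of models $\theta_\delta$. States and words take the values $\pm1$, and
$$\pi(+1)=\tfrac34,\qquad T_L(b|a)=T_R(b|a)=\frac{1+\lambda ab}{2},\qquad O(x|a)=\frac{1+x(\alpha a+\delta)}{2}. \tag{5}$$

**Theorem 4.1.** *Let $k=n=2$, $U=I$, $\tau=1/8$, $\Lambda=\sigma$, $B=5$ and $s=2$. Let $\sigma$ be sufficiently small, and let $\min(m,N)\ge\sigma^{-4}$. There are two projective candidate trees on at most $m$ words such that every procedure satisfies*
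$$\mathbb E|\widehat L-L|\ge c\,N^{-1/2}\min(m,N)^{1/2-C\sigma}$$
*for some model obeying (A1)–(A3). This remains true if the training data include their hidden states.*

For this class and small $\epsilon$, let $N(\epsilon)$ be the least sample size that gives error $\epsilon$ at all lengths. The two theorems give
$$(c/\epsilon)^{c/\sigma}\le N(\epsilon)\le(A/\epsilon)^{C/\sigma}.$$
Hence $\log N(\epsilon)=\Theta(\sigma^{-1}\log(1/\epsilon))$ for $\epsilon\le\sigma$. In contrast, when the true tree is a path, the weights in (1) sum to $O(1/\sigma)$, and the training estimate alone has error $A/\sqrt N$.

The next result shows that plugging in the training estimate cannot replace Algorithm 1.

**Theorem 4.2.** *Take $\lambda=3/5$ and a sufficiently small fixed $\alpha>0$ in (5). Let $\widehat\theta_N$ be any estimate of $(\pi,T_L,T_R,O)$ from the training triples that is consistent at $\theta_0$, up to relabeling the states. For all large $N$, there are a model $\theta_\delta$ with $0\le\delta\le N^{-1/2}$ and a pair of trees on $N^{O(1)}$ words, with $B=3$ and $s=2$, for which the score computed from $\widehat\theta_N$ has expected error at least an absolute constant.*

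On the same models, the error of Algorithm 1 tends to zero uniformly in the length.

## 5 Discussion and Future Work

The linear dependence of the exponent on $\sigma$ has a heuristic explanation. Suppose that messages have variance $\mu$. At each level, a bias traveling toward the root loses a fraction of order $\mu$ to the nonlinearity of belief propagation. It also loses a fraction of order $\sigma^2/\mu$ to dilution by fresh words. The total is smallest at $\mu\approx\sigma$, where it is of order $\sigma$. Our hard trees keep the messages at this scale.

Our upper bound concerns the expected error on sentences drawn from the model, and it assumes positive transitions and a bounded number of dependents. The exponential lower bound needs exponentially large trees, so it says little about short sentences. We have not matched the constants in the exponent. It would be interesting to know whether an analogue of (1) holds under observability alone.

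## 6 Conclusion

For inference on trees of unrestricted size, the singular value of the emission matrix determines the exponent of the learning rate. Spectral estimation, repeated on the input and slightly randomized, attains that exponent up to a constant factor.

## 7 Appendix

### 7.1 Proof of Theorem 2.1

We use $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. It implies that a relative error $\delta\le1/2$ in a probability vector costs at most $\delta^2$ in KL divergence.

First let $S=\{u\}$, where $u$ is the root. Put $\kappa=\sigma\tau^2/8$ and assume $\delta_w\le\sigma\tau/4$. We prove
$$\mathbb E\,\mathrm{KL}\big(p(h_u|X)\|p'(h_u|X)\big)\le6\sum_w(1-\kappa)^{\mathrm{dist}(u,w)}\delta_w^2. \tag{6}$$
The plan is to build, from the leaves up, a distribution close to the truth under which the incorrect messages are exactly correct.

**Definitions.** Let $X_v$ be the words in the subtree of $v$. Let $P_v$ be the true law of $(h_v,X_v)$, and let $\pi_v\ge\tau$ be the true law of $h_v$. Call a probability law $Q$ **admissible at $v$** if its state marginal is $\pi_v$ and
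$$Q(a,X_v)=\pi_v(a)\,p'(X_v|h_v=a)\,\omega(X_v) \tag{7}$$
for some function $\omega\ge0$. Define
$$M(a)=P_v(a|X_v),\qquad M'(a)\propto\pi_v(a)\,p'(X_v|h_v=a),\qquad D_v=\mathbb E\,\mathrm{KL}(M\|M').$$

We will construct an admissible $Q_v$ at each node. Write $\phi_v=\mathrm{KL}(P_v\|Q_v)$. If $v$ has parent $\bar v$, let $P_v^\uparrow$ be the true law of $(h_{\bar v},X_v)$, and put
$$Q_v^\uparrow(a,X_v)=\pi_{\bar v}(a)\sum_bT'_v(b|a)\,Q_v(X_v|b),\qquad\phi_v^\uparrow=\mathrm{KL}(P_v^\uparrow\|Q_v^\uparrow).$$

**Step 1: crossing an edge gains a multiple of $D_v$.** We claim that
$$\phi_v^\uparrow\le\phi_v-\tfrac{\tau^2}{2}D_v+3\delta_v^2. \tag{8}$$
Let $\nu$ and $\nu'$ be the laws of $h_v$ given $(h_{\bar v},X_v)$ under $p$ and $p'$. By (7), $\nu'$ is also the conditional law of $b$ under $\pi_{\bar v}(a)T'_v(b|a)Q_v(X_v|b)$. Applying the chain rule to $(h_{\bar v},h_v,X_v)$ in two orders gives
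$$\phi_v^\uparrow+\mathbb E\,\mathrm{KL}(\nu\|\nu')\le\delta_v^2+\phi_v. \tag{9}$$

Fix $h_{\bar v}=a$ and $X_v$. Reweight both $\nu$ and $\nu'$ by $g=\pi_v/T_v(\cdot|a)$, which takes values in $[\tau,1/\tau]$. This turns $\nu$ into $M$ and $\nu'$ into a law $M''$. We use the perturbation argument of Holley and Stroock (1987). For every $t>0$,
$$\mathrm{KL}(M\|M'')\le\sum_b\Big(M\log\frac{M}{tM''}-M+tM''\Big)(b).$$
With $t=\mathbb E_{\nu'}g/\mathbb E_\nu g$, each summand is $g/\mathbb E_\nu g$ times the nonnegative quantity $\nu\log(\nu/\nu')-\nu+\nu'$. Hence
$$\mathrm{KL}(M\|M'')\le\tau^{-2}\,\mathrm{KL}(\nu\|\nu').$$

Next, $M'\propto M''e^{-\zeta}$, where $\zeta=\log(T'_v(\cdot|a)/T_v(\cdot|a))$ satisfies $\|\zeta\|_\infty\le2\delta_v$. By Hoeffding's lemma and Pinsker's inequality,
$$\begin{aligned}\mathrm{KL}(M\|M')&\le\mathrm{KL}(M\|M'')+(\mathbb E_M-\mathbb E_{M''})\zeta+\tfrac12\|\zeta\|_\infty^2\\&\le2\,\mathrm{KL}(M\|M'')+4\delta_v^2.\end{aligned}$$
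Taking expectations gives $D_v\le2\tau^{-2}\,\mathbb E\,\mathrm{KL}(\nu\|\nu')+4\delta_v^2$. Together with (9), this proves (8).

**Step 2: spending that gain buys a contraction.** Suppose $Q_j$ has been constructed for every child $j$ of $v$. We construct $Q_v$ with
$$\phi_v\le(1-\kappa)\sum_j\phi_j^\uparrow+\tfrac{\tau^2}{2}D_v+2\delta_v^2. \tag{10}$$
Define
$$Q^0(a,X_v)=\pi_v(a)\,O'_v(x_v|a)\prod_jQ_j^\uparrow(X_j|a),\qquad Q^1(a,X_v)=P_v(X_v)\,M'(a).$$
The law $Q^0$ is admissible, and $\mathrm{KL}(P_v\|Q^0)\le\delta_v^2+\sum_j\phi_j^\uparrow$. The law $Q^1$ has the form (7) and satisfies $\mathrm{KL}(P_v\|Q^1)=D_v$, but its state marginal may be wrong.

Put $\widetilde Q=(1-\kappa)Q^0+\kappa Q^1$. It has the form (7), and by convexity
$$\mathrm{KL}(P_v\|\widetilde Q)\le(1-\kappa)\sum_j\phi_j^\uparrow+\delta_v^2+\kappa D_v. \tag{11}$$

We repair its state marginal using the word $x_v$. Let $e=\|Q^1-P_v\|_1\le\min(2,\sqrt{2D_v})$. The $(h_v,x_v)$-marginal $\widetilde Q(a,x)$ is within $\ell_1$ distance
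$$\eta=\delta_v+\kappa e\le\sigma\tau/2$$
of $\pi_v(a)O_v(x|a)$. By observability, for every $\xi\in\mathbb R^k$,
$$\sum_x\Big|\sum_a\xi_a\widetilde Q(a,x)\Big|\ge(\sigma\tau-\eta)\|\xi\|_1\ge\tfrac{\sigma\tau}{2}\|\xi\|_1.$$
Also $|\pi_v(a)-\widetilde Q(a)|\le\kappa e$ for each $a$. By $\ell_1$–$\ell_\infty$ duality, there is a function $\psi$ with
$$\sum_x\widetilde Q(a,x)\psi(x)=\pi_v(a)-\widetilde Q(a)\ \text{ for all }a,\qquad\|\psi\|_\infty\le\frac{2\kappa e}{\sigma\tau}=\frac{\tau e}{4}\le\frac12.$$

Then $Q_v=(1+\psi(x_v))\,\widetilde Q$ is admissible. Summing over $a$ shows that $\mathbb E_{\widetilde Q}\psi=0$, so $|\mathbb E_{P_v}\psi|\le\eta\|\psi\|_\infty$. Therefore
$$\phi_v\le\mathrm{KL}(P_v\|\widetilde Q)+\eta\|\psi\|_\infty+\|\psi\|_\infty^2.$$
The extra terms satisfy
$$\kappa D_v\le\tfrac{\tau^2}{8}D_v,\qquad\|\psi\|_\infty^2\le\tfrac{\tau^2}{8}D_v,$$
$$\eta\|\psi\|_\infty\le\tfrac12\delta_v^2+\tfrac12\|\psi\|_\infty^2+\tfrac{\kappa\tau}{4}e^2\le\tfrac12\delta_v^2+\tfrac{\tau^2}{8}D_v.$$
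With (11), this proves (10).

**Step 3: the root.** Adding (8) and (10) cancels $D_v$:
$$\phi_v^\uparrow\le(1-\kappa)\sum_j\phi_j^\uparrow+5\delta_v^2. \tag{12}$$
At the root, the law $\pi'(a)Q^0(X|a)$ has posterior $p'(h_u|X)$. Its divergence from $P_u$ is at most $2\delta_u^2+\sum_j\phi_j^\uparrow$. By the chain rule, this bounds the left side of (6). Iterating (12) and using $5/(1-\kappa)\le6$ proves (6).

**Step 4: other nodes.** Let $u=u_0,u_1,u_2,\dots$ be the path from $u$ to the root. Re-root both models at $u$, reversing the transitions on this path by Bayes' rule. The reversed true transitions have entries at least $\tau^2$.

Each original transition contracts differences of probability vectors by a factor $1-\tau$ in $\ell_1$. So the two marginal laws of $h_{u_i}$ differ by at most $\sum_{j\ge i}(1-\tau)^{j-i}\delta_{u_j}$. The relative errors after re-rooting are unchanged off the path, and on it they satisfy
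$$\widetilde\delta_{u_i}\le C\sum_{j\ge\max(0,i-1)}(1-\tau)^{j-i}\delta_{u_j}.$$
For $c$ small enough, (6) applies with $\tau^2$ in place of $\tau$. The new rate $\kappa=\sigma\tau^4/8$ is at most $\tau/2$. Cauchy–Schwarz and a geometric sum therefore give
$$\sum_i(1-\kappa)^i\,\widetilde\delta_{u_i}^{\,2}\le C\sum_j(1-\kappa)^j\delta_{u_j}^2.$$
This proves (1) for a single node.

For a set $S$, apply the chain rule one node at a time. Conditioning on a state $h_w$ is the same as letting $w$ emit the pair $(x_w,h_w)$. That change preserves $\sigma$-observability and the relative errors, so the single-node bound applies to every term. ∎

### 7.2 From posteriors to scores

**Lemma 7.1.** *There is $\gamma=c\sigma\le1/2$ with the following property. Let $L'$ be the score computed from fixed parameters with relative errors $\delta_G,\delta_L,\delta_R,\delta_\pi\le c\sigma$ in $O,T_L,T_R,\pi$. Then*
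$$\mathbb E|L'-L|\le C\sum_b\delta_b\,(1+m_b)^{(1-\gamma)/2}.$$

*Proof.* By symmetry, let $\mathcal T_1$ be the true tree. The joint probabilities of states and words under the two trees differ in at most $s$ transition or root factors. Their ratio is thus a function $F(h_S)\in[\tau^s,\tau^{-s}]$, with $|S|\le3s$, and
$$L=\log\mathbb E[F(h_S)\,|\,X].$$
In particular $|L|\le s\log(1/\tau)$, so clipping never increases the error. The same formula for $L'$ gives
$$|L'-L|\le C\|p(h_S|X)-p'(h_S|X)\|_1+C\max_b\delta_b.$$

At most $(B+2)^j$ nodes lie within distance $j$ of a given node. So the $i$-th closest node has weight at most $i^{-\gamma}$ in (1), for a suitable $\gamma=c\sigma\le 1/2$. Any $\ell$ nodes then have total weight at most $2\ell^{1-\gamma}$. Block $b$ is used at no more than $m_b+s$ nodes. Theorem 2.1 and Pinsker's inequality finish the proof. ∎

### 7.3 Accuracy of the spectral estimates

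**Lemma 7.2.** *Let $N\ge A$. After the best relabeling of the states, the Euclidean error $e_0$ of the training estimates satisfies $\mathbb E\min(1,e_0^2)\le A/N$. Given any training outcome with $e_0<\Lambda/4$, each block $b$ re-estimated in steps 2 and 3 has, under the same labeling, an error $e_b$ with $\mathbb E\min(1,e_b^2)\le A/m_b$.*

*Proof.* **Moments.** Each training moment has mean square error $O(1/N)$.

Consider $\ell$ test fragments of one type, either paths or arcs. Let $\mu$ be the empirical distribution of the states of their top nodes, counted with multiplicity. Group the fragments by top node, so that each group has at most $B^2$ members. Split the groups into three classes by depth modulo 3.

Subtract from each group's contribution its conditional expectation given the state of its top node. Within a class, ordered by depth, the results are bounded martingale differences. Hence the empirical moments differ from (2) or (4), evaluated at the random vector $\mu$, by $C/\ell$ in mean square per entry.

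Each state has conditional probability at least $\tau$ given the parent's state. The same martingale argument and Chebyshev's inequality give $\min_a\mu_a\ge\tau/2$, except with probability $C/\ell$.

The two trees share at least $m-(s+1)(B+1)$ paths. When $m>N\ge A$, step 2 therefore uses at least $m/8$ of them.

**Perturbation.** In training, and on the event $\min_a\mu_a\ge\tau/2$ in testing, the matrices $V,W,G$ have entries in $[-1,1]$ and $k$-th singular values at least $\tau\Lambda^2/2$. Suppose the entrywise moment error $e$ is below a sufficiently small $1/A$.

Weyl's inequality gives $\sigma_k(J_1^\top\Omega J_2)\ge\sigma_k(\Omega)-2re\ge1/A$. So $R$ in (3) has condition number at most $A$, and $\|\widehat D(\xi)-D(\xi)\|\le Ae$ for every unit vector $\xi$.

The columns of $G$ are at least $\Lambda$ apart. Thus a random $\xi$ separates the entries of $G^\top\xi$ by $1/A$ with probability at least $1/2$, and some trial does so except with probability $1/\ell$. By the Bauer–Fike theorem, the selected trial then also has true eigenvalue gaps at least $1/A$. Integrating the resolvent around each eigenvalue shows that the spectral projectors have error at most $Ae$. The same therefore holds for $G$.

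Once both estimates of $G$ have error below $\Lambda/4$, the matching in step 2 is correct. The formulas for $T_d$ and $\pi$ are $A$-Lipschitz within distance $1/A$ of their true inputs, and the final projection does not increase errors. By Chebyshev's inequality, the excluded events have probability at most $A/N$ in training and $A/m_b$ in testing. ∎

### 7.4 Proof of Theorem 3.1

The error is always at most $C$, so we may assume that $N$ exceeds any fixed quantity of the form $A$. By (A1) and (A3), a Euclidean error $e$ in a block gives relative error at most $Ae$.

By Lemma 7.2, outside an event of probability $A/N$, we have $e_0<\Lambda/4$ and the training estimates have relative errors at most $c\sigma$. Condition on such a training outcome.

Consider an ideal algorithm in which each ball of step 4 is centered at the *true* block. Its parameters are independent of $X$. The radii $\rho_b=N^{\gamma/4}m_b^{-1/2}$ are at most $N^{-3/8}$, so Lemma 7.1 applies. There are two kinds of terms in its bound.

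- A block that was not re-estimated has $m_b\le\min(m,N)$. Averaged over the training data, it contributes at most $AN^{-1/2}\min(m,N)^{(1-\gamma)/2}$.
- A re-estimated block has $m_b>N$. It contributes at most $A\rho_bm_b^{(1-\gamma)/2}\le AN^{-\gamma/4}$.

In dimension $q$, the uniform laws on two balls of radius $\rho$ with centers $e$ apart have total variation distance at most $\min(1,qe/\rho)$. So we can couple the actual and ideal algorithms to agree except with probability
$$\sum_{b\text{ re-estimated}}\frac{A\,\mathbb E\min(1,e_b)}{\rho_b}\le AN^{-\gamma/4}.$$

Re-estimation occurs only when $m>N$. In both cases the total error is therefore at most $AN^{-1/2}\min(m,N)^{1/2-\gamma/4}$. ∎

### 7.5 Proof of Theorem 4.1

**Messages and scores.** The following formulas hold in (5) for both $\lambda=1/\sqrt2$ and $\lambda=3/5$. Put
$$z_v=\frac12\log\frac{p(X_v|h_v=+1)}{p(X_v|h_v=-1)}.$$
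Summing over the children $j$ of $v$,
$$z_v=g_\delta(x_v)+\sum_jf(z_j),\qquad g_\delta(x)=\operatorname{artanh}\frac{\alpha x}{1+\delta x},\qquad f(z)=\operatorname{artanh}(\lambda\tanh z). \tag{13}$$
With at most four children, $|z_v|\le C$. For $0\le\alpha,\delta\le1/8$, differentiation gives
$$\alpha\delta/2\le g_0(x)-g_\delta(x)\le2\alpha\delta,\qquad\lambda e^{-z^2}\le f'(z)\le\lambda. \tag{14}$$

Take a projective tree $\mathcal W$ with root $w$, and place a new word $u$ in front of it. In the true tree $\mathcal T_1$, the root is $u$ and its only dependent is $w$. In $\mathcal T_2$, the root is $w$ and $u$ is an additional dependent. Let $M=\tanh z_w$, computed in $\mathcal W$, and let $E=\tanh g_\delta(x_u)$. Summing over $h_u,h_w$ gives
$$L=\Phi(M,E):=\log\frac{1+M/2+\lambda E(1/2+M)}{1+E/2+\lambda M(1/2+E)}. \tag{15}$$
We have $\Phi(0,0)=0$ and
$$\partial_M\Phi(M,0)=\frac{1-\lambda}{2(1+M/2)(1+\lambda M/2)}.$$
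So for small $\alpha$, on $|M|\le1$ and $|E|\le2\alpha$, we have $c\le\partial_M\Phi\le C$ and $|\partial_E\Phi|\le C$.

**The instance.** Set $\lambda=1/\sqrt2$, $\alpha=2\sigma$ and $\delta=N^{-1/2}\le\sigma^2$. We compare $\theta_0$ with $\theta_\delta$. The identity
$$\|O\xi\|_1=\max\big\{|\xi_++\xi_-|,\ |\alpha(\xi_+-\xi_-)+\delta(\xi_++\xi_-)|\big\}$$
shows that both emission matrices are $\alpha/(1+\delta)$-observable. Since $\alpha/(1+\delta)\ge\sqrt2\,\sigma$, their smallest singular values are at least $\sigma$. The other parts of (A1)–(A3) are immediate.

Let $q=\lfloor\log_2(1/\alpha)\rfloor$. The tree $\mathcal W$ has its leaves at level $0$ and its root at level $H=2q+d$. A node at level $i\ge1$ has $b_i$ children. We take $b_i=4$ on the lowest $q$ and highest $q$ of these levels, and $b_i=2$ on the $d$ middle levels.

There are $\ell=16^q2^d$ leaves and at most $2\ell$ words. Choose the largest $d$ with $2\ell\le\min(m,N)$. Then $d\ge0$ and $\ell\ge\min(m,N)/4$. Put $\rho=\delta\sqrt\ell\le1$ and $\Gamma_i=\prod_{j\le i}(b_j\lambda)$. Since $\Gamma_H=2^q\sqrt\ell$,
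$$\rho/2\le\alpha\delta\,\Gamma_H\le\rho. \tag{16}$$

**The messages stay small.** Let $\mu_i=\mathbb E\tanh^2z_v$ at level $i$, under $\theta_0$ with $h_v$ uniform. We use a second moment recursion of the kind familiar from broadcasting on trees (Evans et al., 2000).

Suppose two conditionally independent observations of a uniform sign have posterior means $Y_1,Y_2$, each with a symmetric law. Their joint law has density $1+Y_1Y_2$ with respect to the product of the marginals. The combined posterior mean is $(Y_1+Y_2)/(1+Y_1Y_2)$. Averaging over the sign of $Y_2$ shows that its second moment is the expectation, under the product law, of
$$Y_1^2+Y_2^2-Y_1^2Y_2^2\,\frac{2-Y_1^2-Y_2^2}{1-Y_1^2Y_2^2}.$$
This is at most $Y_1^2+Y_2^2$. If $Y_1^2,Y_2^2\le1/2$, it is at most $Y_1^2+Y_2^2-Y_1^2Y_2^2$.

A child $j$ contributes $Y=\lambda\tanh z_j$, and the node's own word contributes $Y=\alpha x_v$. Hence $\mu_0=\alpha^2$ and
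$$\mu_i\le\begin{cases}2\mu_{i-1}+\alpha^2&\text{if }b_i=4,\\ \mu_{i-1}-\mu_{i-1}^2/4+\alpha^2&\text{if }b_i=2.\end{cases}$$
On the lowest levels, $\mu_i\le2^{i+1}\alpha^2\le2\alpha$. The middle levels preserve the bound $2\alpha$. On the highest levels, $\mu_{q+d+i}\le3\alpha2^i$. Thus $\sum_i\mu_i\le7+2\alpha d$.

Write $z^0,z^\delta$ for the messages computed from the same words with the two models, and $\mathbb E_0,\mathbb E_\delta$ for expectations under them. The actual law of each $h_v$ has density at most 2 with respect to the uniform law. So along any path from a leaf to $w$,
$$\mathbb E_0\sum_v(z_v^0)^2\le C(1+\alpha d). \tag{17}$$

**The perturbation reaches the root.** Let $\Delta_v=z_v^0-z_v^\delta$. By (13), (14), (16) and $b_i\lambda\ge\sqrt2$, a node at level $i$ satisfies
$$0\le\Delta_v\le7\alpha\delta\,\Gamma_i\le7\rho\,2^{-(H-i)/2}. \tag{18}$$
In particular $\sum_v\Delta_v^2\le C$ along any such path.

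Between $z_v^\delta$ and $z_v^0$, we have $f'\ge\lambda\exp(-2(z_v^0)^2-2\Delta_v^2)$. All contributions to $\Delta_w$ are nonnegative, so we may keep only those of the leaves:
$$\Delta_w\ge\frac{\alpha\delta}{2}\lambda^H\sum_{\text{leaves}}\exp\Big(-2\sum_{v\text{ on the path to }w}\big((z_v^0)^2+\Delta_v^2\big)\Big).$$
Jensen's inequality with (16) and (17) gives
$$\mathbb E_0\Delta_w\ge c\rho\,e^{-C\alpha d}\ge c\rho\,\ell^{-C\sigma}.$$

The two values of $E$ in (15) differ by at most $2\alpha\delta$. For small $\sigma$ this is negligible, because $\rho\,\ell^{-C\sigma}=\delta\,\ell^{1/2-C\sigma}\ge\delta$. The two scores therefore satisfy
$$\mathbb E_0|L^0-L^\delta|\ge c\rho\,\ell^{-C\sigma},\qquad|L^0-L^\delta|\le C_0\rho. \tag{19}$$

**The two models cannot be told apart.** The hidden states have the same law under both models. Given the states, the training and test data consist of at most $4N$ independent words. So the laws $P_0,P_\delta$ of all the data, including the states, satisfy
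$$\mathbb E_\delta(dP_0/dP_\delta)^2\le(1+2\delta^2)^{4N}\le e^8.$$

Let a procedure have expected error at most $\varepsilon$ under both models, and put $Z=\min(C_0\rho,|\widehat L-L^\delta|)$. Then $|L^0-L^\delta|\le|\widehat L-L^0|+Z$. By Cauchy–Schwarz,
$$\mathbb E_0Z\le e^4(\mathbb E_\delta Z^2)^{1/2}\le C\sqrt{\rho\varepsilon}.$$
Now (19) gives $c\rho\,\ell^{-C\sigma}\le\varepsilon+C\sqrt{\rho\varepsilon}$, and hence $\varepsilon\ge c\rho\,\ell^{-2C\sigma}$. Since $\rho=\sqrt{\ell/N}$ and $\ell$ is within a factor 4 of $\min(m,N)$, the theorem follows. ∎

### 7.6 Proof of Theorem 4.2

Constants in this proof do not depend on $\alpha$. We use the pair of trees from Section 7.5, with $\mathcal W$ a complete binary tree.

Messages $\widehat z$ computed from any positive parameter $\widehat\theta$ obey a recursion of the form (13), with functions $\widehat g,\widehat f_L,\widehat f_R$. Differentiation gives
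$$\widehat f_d'(z)=\frac{\det\widehat T_d}{\prod_{a=\pm1}\big(\widehat T_d(+1|a)e^z+\widehat T_d(-1|a)e^{-z}\big)}.$$
So there is a neighborhood $\mathcal N$ of $\theta_0$ on which:

- $\widehat g(1)-\widehat g(-1)\ge\alpha$, $|\widehat g|\le2\alpha$ and $|\widehat z|\le C$;
- $0.55\,e^{-2|z|}\le\widehat f_d'(z)\le0.65$;
- the computed score is within $C\alpha$ of $\Phi(\tanh\widehat z_w,0)$.

Take $\delta=c_0N^{-1/2}$, with $c_0\le1$ small enough that the training laws under $\theta_0$ and $\theta_\delta$ have total variation distance at most $1/4$. Fix $\widehat\theta\in\mathcal N$. Let $a_i=\mathbb E_0|\widehat z_v|+\mathbb E_\delta|\widehat z_v|$ for a subtree of height $i$ with uniform root state.

On a tree of height $H$ with uniform root state, couple the two models as follows. They share their hidden states. Independently at each node, with probability $\delta/2$ regardless of its state, the word is *flipped*: it is $-1$ under $\theta_0$ and $+1$ under $\theta_\delta$. Otherwise the two words agree.

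The message recursion is increasing in every word. So the difference between the two root messages is at least
$$\alpha\,(0.55)^H\sum_{\text{flipped leaves}}\exp\Big(-2\sum_v\big(|\widehat z_v(X^0)|+|\widehat z_v(X^\delta)|\big)\Big),$$
where the inner sum runs over levels $0,\dots,H-1$ of the path from the leaf.

Conditioning on a flip at one leaf does not change the law of the other words. Changing that one word changes the inner sum by at most $C$, since $\widehat f_d'\le0.65$. The root messages are bounded, so Jensen's inequality gives
$$C\ge c\,\alpha\delta\,(1.1)^H\exp\Big(-2\sum_{i<H}a_i\Big).$$
For $H=\lceil C\log(N/\alpha)\rceil$ with $C$ large enough, this forces $H^{-1}\sum_{i<H}a_i\ge1/25$.

For large $N$, consistency gives $P_0(\widehat\theta_N\in\mathcal N)\ge3/4$ after relabeling, which does not affect scores. The minimum of the two training laws therefore gives this event mass at least $1/2$. Integrating against that minimum, we find one height $i<H$ and one of the two models for which $\mathbb E[\,|\widehat z_w|;\ \widehat\theta_N\in\mathcal N]\ge1/100$.

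Let $\mathcal W$ have this height. Attaching $u$ changes the law of $h_w$ by a density between $1/2$ and $2$. By (15), the computed score satisfies $\mathbb E|\widehat L|\ge c-C\alpha$.

It remains to show that the true score is small. A binary symmetric channel with correlation $\lambda$ contracts mutual information by a factor $\lambda^2$ (Evans and Schulman, 1999). Let $I_i=I(h_v;X_v)$ at height $i$ with $h_v$ uniform. Under either model, conditional independence gives
$$I_i\le C\alpha^2+2\lambda^2I_{i-1}.$$
Since $2\lambda^2<1$, we have $I_i\le C\alpha^2$ for all $i$. Pinsker's inequality and (15) give $\mathbb E|L|\le C\alpha$. Hence $\mathbb E|\widehat L-L|\ge c-C\alpha$, which is at least $c/2$ for small $\alpha$. The tree has at most $2^{H+1}=N^{O(1)}$ words. ∎

## References

A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. In *COLT*, 2012.

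X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. Spectral learning of latent-variable PCFGs. In *ACL*, 2012.

P. S. Dhillon, J. Rodu, M. Collins, D. P. Foster, and L. H. Ungar. Spectral dependency parsing with latent variables. In *EMNLP-CoNLL*, 2012.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10, 2000.

W. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45, 1999.

E. Even-Dar, S. M. Kakade, and Y. Mansour. The value of observation for monitoring dynamic systems. In *IJCAI*, 2007.

D. P. Foster, J. Rodu, and L. H. Ungar. Spectral dimensionality reduction for HMMs. arXiv:1203.6130, 2012.

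N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. In *STOC*, 2023.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1987.

S. B. Hopkins and A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768, 2024.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. arXiv:0811.4413, 2008.

A. T. Ihler, J. W. Fisher III, and A. S. Willsky. Loopy belief propagation: convergence and effects of message errors. *Journal of Machine Learning Research*, 6, 2005.

E. Mossel, S. Roch, and A. Sly. Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. arXiv:1109.4668, 2011.

J. Weibel. Asymptotic properties of the maximum likelihood estimator for hidden Markov models indexed by binary trees. arXiv:2409.06295, 2024.
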